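# The Number of Bandwidths Needed for High Resolution Spectral Estimation

Claude

*Autonomous unpublished manuscript*

**Summary.** In the sense of Dahlhaus, a spectral estimate has high resolution if its integrated relative mean square error is $O(T^{-4/5})$ uniformly over a class $\mathscr X_T$ whose peaks and troughs may be as narrow as $1/T$. We ask how many quadratic estimates are needed for this when one of them is selected at each frequency. For nonnegative estimates the answer is $\log_{4/3}\log T+O(1)$, and the exact rate is found for smaller numbers. If negative values are permitted and the class contains peaks, the answer is five without troughs and six with troughs. Segment estimates with a sufficiently smooth taper reach high resolution with $\log_{4/3}\log T+O(1)$ segment lengths. The lower bounds hold for every selection rule, already for Gaussian processes. The upper bounds hold on all of $\mathscr X_T$, with a selection rule that uses the positions of the peaks and troughs.

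**Contents.** 1. Introduction. 2. Banks of Quadratic Estimates. 3. Nonnegative Estimates. 4. Estimates of Arbitrary Sign. 5. Segment Estimates. 6. Concluding Remarks. Appendix.

## 1. Introduction

Let $X_0,\dots,X_{T-1}$ be observations of a real stationary process with mean zero and spectral density $f$. The classical estimates of $f(\lambda)$ are quadratic forms in the data. They include smoothed periodograms, averages over segments (Welch, 1967) and multitaper estimates with fixed weights (Thomson, 1982).

Dahlhaus (1990) compared such estimates through the supremum of

$$\mathrm{IMSE}(\hat f)=\int_\Pi E\Big(\frac{\hat f(\lambda)}{f(\lambda)}-1\Big)^2d\lambda,\qquad \Pi=(-\pi,\pi],$$

over a class $\mathscr X_T$ that includes ARMA processes with roots at distance $1/T$ from the unit circle. He obtained the rate $T^{-4/5}$ with a continuum of local bandwidths depending on $f$. For a single global bandwidth he proved that the rate is worse, but did not determine it. He also doubted that segment estimates could reach $T^{-4/5}$ with local segment lengths, and noted that such lengths remove the advantage of the Fast Fourier Transform.

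We study the range between one bandwidth and a continuum. We allow $M$ arbitrary quadratic estimates, called a bank, and select one of them at each frequency. The lower bounds therefore cannot be avoided by any choice of tapers, kernels or segments.

Local bandwidths for spectra have since been studied by Bühlmann (1996) and by Riedel and Sidorenko (1996). Romero and Speckbacher (2021) give minimax results for multitaper estimates under smoothness bounds that exclude such narrow peaks. In the white noise model, one linear estimate is known to be insufficient for inhomogeneous functions (Donoho and Johnstone, 1998), while local selection from a geometric grid of bandwidths adapts to them (Lepski, Mammen and Spokoiny, 1997). That grid has logarithmic size. We know of no earlier result on the smallest possible size. The doubly exponential grids below resemble those used for batched bandits by Perchet et al. (2016).

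Section 2 contains the definitions. In Sect. 3 we find the optimal rate for nonnegative banks. We also show that the order of the bias conjectured by Dahlhaus for a global bandwidth is too large. Section 4 drops nonnegativity. In Sect. 5 we construct a high resolution segment estimate that can be computed in $O(T\log T\log\log T)$ operations. The longer proofs are collected in the appendix.

## 2. Banks of Quadratic Estimates

Distances between frequencies are taken modulo $2\pi$. Fix integers $s_1,s_2\ge0$ with $s=s_1+s_2\ge1$, and constants $0<\delta_0<\pi/3$ and $C_0\ge20$. The following class is that of Dahlhaus (1990, Def. 2.1).

**(2.1) Definition.** $\mathscr X_T$ consists of the real processes obtained by linear filtering of a centred, fourth order stationary process $Y$, such that

$$f(\lambda)=f_Y(\lambda)\prod_j g_{1j}(\lambda-\lambda_{1j})^{s_{1j}}\prod_j g_{2j}(\lambda-\lambda_{2j})^{-s_{2j}}$$

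and the following conditions hold.

(i) $C_0^{-1}\le f_Y\le C_0$. The first three derivatives of $f_Y$ are bounded by $C_0$. The fourth order cumulant spectrum of $Y$ is continuous and bounded by $C_0^2$.

(ii) The $s_{ij}$ are integers with $1\le s_{ij}\le s_i$. The *troughs* $\lambda_{1j}$ and *peaks* $\lambda_{2j}$ have mutual distances at least $2\delta_0$.

(iii) Each $g=g_{ij}$ is periodic and three times differentiable. With $m_{ij}(x)=\max\{1/T_{ij},|x|\}$ for some $0<T_{ij}\le T$,

$$C_0^{-1}m_{ij}^2\le g\le C_0m_{ij}^2,\qquad |g'(x)|\le C_0|x|,\qquad |g''|,|g'''|\le C_0,$$

and $|g''(x)|\ge C_0^{-1}$ for $|x|\le\delta_0$.

Put $d_i(\lambda)=\max\{1/T,\min_j|\lambda-\lambda_{ij}|\}$, an empty minimum being $\pi$, and put $d=\min(d_1,d_2)$.

**(2.2) Definition.** A *quadratic estimate* is $Q(\lambda)=\sum_{t,t'}B_{tt'}(\lambda)X_tX_{t'}$, where $B(\lambda)$ is a deterministic real symmetric $T\times T$ matrix, measurable in $\lambda$. It is *nonnegative* if every $B(\lambda)$ is positive semidefinite. Let

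$$R_{T,M}=\inf_{Q_1,\dots,Q_M}\ \sup_{\mathscr X_T}\int_\Pi E\min_{i\le M}\Big(\frac{Q_i(\lambda)}{f(\lambda)}-1\Big)^2d\lambda ,$$

and let $R^+_{T,M}$ be the same infimum over nonnegative estimates.

The minimum stands inside the expectation. A lower bound thus applies even to selection rules that know both the data and $f$. Our upper bounds are attained by rules that depend only on $d_1(\lambda)$ and $d_2(\lambda)$.

For a real taper $h_{t,N}$, normalized by $2\pi\sum_{t=0}^{N-1}h_{t,N}^2=1$, put

$$Z_{N,l}(\lambda)=\sum_{t=0}^{N-1}h_{t,N}X_{lN+t}e^{-i\lambda t},\qquad \Phi_N(\alpha)=\Big|\sum_{t=0}^{N-1}h_{t,N}e^{-i\alpha t}\Big|^2 .$$

The function $\Phi_N$ is even and has integral one. By Dahlhaus (1990, Lemma 3.3), a taper of *degree $(k,0)$* satisfies

$$\Phi_N(\alpha)\le KN(1+N|\alpha|)^{-2k-2}.\tag{2.1}$$

This is the only property of such tapers that we use. An example is $h_{t,N}\propto(t/N)^k(1-t/N)^k$.

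A *kernel* is an even bounded function $V$ with support in $[-1,1]$ and integral one. It has *order* $q$ if its moments of orders $1,\dots,q-1$ vanish. It is *hollow* if it vanishes on $(-1/2,1/2)$. Hollow kernels of any order are obtained by restricting even polynomials to $1/2\le|x|\le1$. With $I_T=|Z_{T,0}|^2$, the window estimate of bandwidth $w$ is

$$\hat f_w(\lambda)=\int V(x)I_T(\lambda+wx)\,dx .$$

Window estimates will always use a taper of degree $(k,0)$ with $k\ge s+1$.

Positive constants $c,K$ may change from line to line. They may depend on $s_1,s_2,\delta_0,C_0$, and in upper bounds on the taper and kernel. We write $a\asymp b$ for $cb\le a\le Kb$.

## 3. Nonnegative Estimates

### 3.1 The Optimal Rate

Let

$$\rho=\begin{cases}1/\max(4s_1,\,4s_2-1),&M=1,\\ 1/\max(4s_1,\,1),&M\ge2,\end{cases}\qquad e_j=5-(4-\rho)(3/4)^{j-1}.$$

**(3.1) Theorem.** *There are constants $c,K,K_0$, independent of $M$ and $T$, such that*

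$$c\,T^{-1+1/e_M}\le R^+_{T,M}\le K\,T^{-1+1/e_M}$$

*whenever $(3/4)^M\log T\ge K_0$. The upper bound is attained by window estimates with one nonnegative hollow kernel and $M$ bandwidths.*

**(3.2) Corollary.** *For a sequence $M_T$ we have $R^+_{T,M_T}=O(T^{-4/5})$ if and only if $M_T-\log_{4/3}\log T$ is bounded from below.*

*Proof.* We have $1/e_M-1/5\asymp(3/4)^M$, and $R^+_{T,M}$ is nonincreasing in $M$. ∎

The exponent arises as follows. If a bandwidth $w$ is used where $b<d\le b'$, the integrated squared bias is of order $w^4/b^3$ and the integrated variance is of order $b'/(Tw)$. Keeping both below $\varepsilon$ forces $b'\le\varepsilon^{5/4}Tb^{3/4}$. The theorem shows that no nonnegative quadratic form covers a substantially longer range.

Hollow kernels explain why $s_2$ disappears from the rate when $M\ge2$. Very close to a peak one may select a wider window, which has the peak in its hole. The relative error is then bounded however high the peak is.

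### 3.2 Global Bandwidths

For $M=1$ the rate is $T^{-1/\max(4s_1+1,\,4s_2)}$. For $s_1=0$ this gives $T^{-1/(4s_2)}$, whereas Dahlhaus (1990, Theorem 4.1) has the lower bound $cT^{-2/(4s_2+1)}$ for window estimates. In his Remark 4.2 he conjectured that the maximal integrated squared bias has order $T^{4s_2-1}w^{4s_2}$. The true order is smaller by the factor $Tw$.

**(3.3) Theorem.** *Let $s_1=0$ and $V\ge0$, and let the taper have degree $(k,0)$ with $k\ge s_2+1$. If $w\to0$ and $Tw\to\infty$, then*

$$\sup_{\mathscr X_T}\int_\Pi\Big(\frac{E\hat f_w(\lambda)}{f(\lambda)}-1\Big)^2d\lambda\asymp T^{4s_2-2}w^{4s_2-1}.$$

## 4. Estimates of Arbitrary Sign

For a single estimate, negative weights help at troughs but not at peaks.

**(4.1) Theorem.** *As $T\to\infty$ we have $R_{T,1}\asymp T^{-1/(4\max(s_1,s_2))}$.*

For larger banks they have a much stronger effect. Put $\rho'=1/\max(4s_1-1,1)$ and

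$$\ell_M=\max_{0\le n<M}\frac{2^n+2}{7(2^n-1)+3(M-n+\rho')}.$$

**(4.2) Theorem.** *Let $s_2\ge1$, and fix $M\ge2$ and $\zeta>0$. For large $T$,*

$$c_M\,T^{-1+\ell_M}\le R_{T,M}\le K_{M,\zeta}\,T^{-1+\ell_M+\zeta}.$$

**(4.3) Theorem.** *Let $s_2\ge1$. The smallest $M$ with $R_{T,M}=O(T^{-4/5})$ is five if $s_1=0$, and six if $s_1\ge1$.*

We have $\ell_M>1/7$ and $\ell_M\to1/7$. Banks of fixed size thus approach the classical rate $T^{-6/7}$ for three derivatives, but never reach it. For simple peaks without troughs ($s_1=0$, $s_2=1$) the exponents of $1/T$ are as follows.

| $M$ | 1 | 2 | 3 | 4 | 5 | limit |
|---|---|---|---|---|---|---|
| nonnegative | 1/4 | 7/11 | 37/53 | 175/239 | 781/1037 | 4/5 |
| arbitrary sign | 1/4 | 2/3 | 3/4 | 15/19 | 9/11 | 6/7 |

## 5. Segment Estimates

The segment estimate of length $N$ is

$$\bar f_N(\lambda)=\frac1n\sum_{l=0}^{n-1}|Z_{N,l}(\lambda)|^2,\qquad n=\lfloor T/N\rfloor .$$

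The next theorem answers the question raised at the end of Sect. 5 of Dahlhaus (1990). It uses a smoother taper than his window estimate requires.

**(5.1) Theorem.** *Let the taper have degree $(k,0)$ with $k\ge6s+1$. There is a function $N_T(\cdot)$ that takes at most $\log_{4/3}\log T+K$ values, all powers of two, such that the estimate $\bar f_{N_T(d(\lambda))}(\lambda)$ has $\mathrm{IMSE}=O(T^{-4/5})$ uniformly over $\mathscr X_T$.*

By Corollary 3.2 the number of lengths is optimal up to an additive constant. Each $\bar f_N$ is a trigonometric polynomial. Its coefficients, and its values at all Fourier frequencies, are obtained by the Fast Fourier Transform in $O(T\log T)$ operations. The whole bank therefore costs $O(T\log T\log\log T)$.

## 6. Concluding Remarks

High resolution requires an unbounded but very slowly growing number of nonnegative quadratic estimates. A bounded number suffices once negative weights are allowed.

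Like the bandwidth in Dahlhaus (1990), our selection rules use information about $f$, and we have not constructed data-driven versions. The lower bounds cover all data-driven selections from a bank, but not other nonlinear methods such as estimated prewhitening. Theorem 4.2 leaves a factor $T^{o(1)}$ undetermined and does not treat classes without peaks.

## Appendix

Throughout, $T$ is sufficiently large.

### A.1 Properties of the Class

The number of peaks and troughs is bounded. Hence $\{d\le x\}$ has measure at most $Kx$, and for $a>1$

$$\int_{d>x}d^{-a}\le Kx^{1-a},\qquad\int_\Pi d^{-a}\le KT^{a-1}.$$

**(A.1) Lemma.** *Let $d=d(\lambda)$. There is a $c_0\in(0,1/2)$ such that the following hold uniformly over $\mathscr X_T$.*

(a) $\displaystyle \frac{f(\alpha)}{f(\lambda)}\le K\Big(1+\frac{|\alpha-\lambda|}{d_1(\lambda)}\Big)^{2s_1}\Big(1+\frac{|\alpha-\lambda|}{d_2(\alpha)}\Big)^{2s_2}\le K(1+T|\alpha-\lambda|)^{2s}.$

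(b) *For each $q\ge1$ there is a polynomial $P$ of degree less than $q$, with $P(0)=1$, such that*

$$|f(\lambda+z)/f(\lambda)-P(z)|\le K_q(|z|^3/d^2+|z/d|^q)\qquad(|z|\le c_0d).$$

*For $q\le2$ the right side is at most $K|z/d|^q$.*

(c) *If $d_1(\lambda)\le\delta_0/2$, there is a polynomial $P$ of degree at most $2s_1$, with $P(0)=1$, such that*

$$|f(\lambda+z)/f(\lambda)-P(z)|\le K|z|(1+|z|/d)^{2s_1}\qquad(|z|\le\delta_0/2).$$

*Proof.* The functions $m_{ij}(\cdot-\lambda_{ij})$ are 1-Lipschitz and at least $d_i$. At any frequency all but at most one of them are at least $\delta_0$. Since $g_{ij}\asymp m_{ij}^2$, (a) follows.

Let $g$ be $f_Y$ or one of the $g_{ij}(\cdot-\lambda_{ij})$. Taylor's formula gives

$$g(\lambda+z)/g(\lambda)=1+a_1z+a_2z^2+O(|z|^3/d^2),\qquad |a_1|\le K/d,\quad|a_2|\le K/d^2.\tag{A.1}$$

For small $c_0$ these quadratic polynomials differ from 1 by at most $1/4$ on the complex disc $|z|\le2c_0d$. Replacing every factor of $f(\lambda+z)/f(\lambda)$ by its polynomial causes an error $O(|z|^3/d^2)$. The resulting function is holomorphic and bounded on the disc, so Cauchy's estimates give (b).

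For (c), let $P$ be the $s_{1j}$-th power of the polynomial in (A.1) for the nearest trough. That polynomial is $O((1+|z|/d)^2)$, and its remainder is $O(|z|(1+|z|/d)^2)$. The other factors contribute $1+O(|z|)$. ∎

### A.2 Variances of Quadratic Forms

Let $\Sigma$ be the covariance matrix of the sample, and let $\|\cdot\|$ be the Hilbert–Schmidt norm.

**(A.2) Lemma.** *Let $Q=\int|Z_a|^2\mu(da)$, where the $Z_a$ are complex linear forms in the sample with bounded coefficients and $\mu$ is a finite signed measure. Uniformly over $\mathscr X_T$,*

$$\operatorname{var}Q\le K\iint|EZ_a\bar Z_{a'}|^2\mu(da)\mu(da').$$

*Proof.* Write $Q=\sum B_{tt'}X_tX_{t'}$ with the Hermitian matrix $B$ given by the integral. The double integral equals $S=\|\Sigma^{1/2}B\Sigma^{1/2}\|^2$. Each of the two covariance terms in $\operatorname{var}Q$ is at most $S$ in modulus.

With $\hat B(\alpha,\beta)=\sum B_{tt'}e^{i(t\alpha+t'\beta)}$ we also have $S=\iint|\hat B(\alpha,\beta)|^2f(\alpha)f(\beta)\,d\alpha\,d\beta$. The cumulant term is

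$$\int_{\Pi^3}\hat B(\alpha_1,\alpha_2)\hat B(\alpha_3,\alpha_4)f_4(\alpha_1,\alpha_2,\alpha_3)\,d\alpha,\qquad\alpha_4=-\alpha_1-\alpha_2-\alpha_3 .$$

Definition 2.1(i) implies $|f_4|\le K\prod_{i=1}^4f(\alpha_i)^{1/2}$. By the Cauchy–Schwarz inequality this term is at most $KS$. ∎

For a real symmetric $B$ put $W(\alpha)=\sum B_{tt'}e^{i(t-t')\alpha}$. This function is real and even, and $EQ=\int Wf$. If $B$ is positive semidefinite then $W\ge0$.

The next lemma is a uniform one-sided version of the classical variance formula (cf. Grenander and Rosenblatt, 1957). Its first step is a standard bound for Christoffel functions (cf. Mastroianni and Totik, 2000).

**(A.3) Lemma.** *For every quadratic form and every Gaussian process in $\mathscr X_T$,*

$$\int_\Pi W^2f^2\le KT\operatorname{var}Q .$$

*Proof.* Let $\psi$ be smooth, compactly supported and equal to 1 on $[0,1]$. Put $\Psi(\alpha)=(2\pi)^{-1}\sum_t\psi(t/T)e^{it\alpha}$. Summation by parts gives $|\Psi(\alpha)|\le KT(1+T|\alpha|)^{-s-1}$. Every $P(\alpha)=\sum_{t=0}^{T-1}v_te^{it\alpha}$ satisfies $P=P*\Psi$. The Cauchy–Schwarz inequality and Lemma A.1(a) therefore give

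$$f(\alpha)|P(\alpha)|^2\le KT\int|P|^2f .$$

Diagonalizing $\Sigma^{1/2}B\Sigma^{1/2}$, with eigenvalues $\kappa_l$, yields $W=\sum\kappa_l|P_l|^2$. Here the $P_l$ are polynomials of the above form, orthonormal in $L^2(f)$. The last display implies $f\sum|P_l|^2\le KT$. Hence $W^2f^2\le KT\sum\kappa_l^2|P_l|^2f$. Integrate and use $\operatorname{var}Q=2\sum\kappa_l^2$. ∎

### A.3 Window Estimates

**(A.4) Lemma.** *Let $1/T\le w\le c$ and $r_w(\lambda)=E(\hat f_w(\lambda)/f(\lambda)-1)^2$.*

(a) *Where $d\ge w/c_0$ we have $r_w\le K\{(Tw)^{-1}+(w/d)^4\}$. If $V$ has order $q$, then $(w/d)^4$ may be replaced by $w^6/d^4+(w/d)^{2q}$.*

(b) *The integral of $r_w$ over $\{d_2\le w/c_0\}$ is at most $K(Tw)^{4s_2-1}/T$.*

(c) *The integral of $r_w$ over $\{d_1\le w/c_0\}$ is at most $K(Tw)^{4s_1}/T$. If $V$ has order greater than $2s_1$ and $w^3\le1/T$, it is at most $K(Tw)^{4s_1-1}/T$.*

(d) *If $V$ is hollow, then $r_w\le K$ where $d_2\le w/4$.*

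*Proof.* Lemma A.1(a), (b) give $|f(\mu+z)/f(\mu)-1|\le K|z|d(\mu)^{-1}(1+T|z|)^{2s}$ for all $z$. By (2.1),

$$|EI_T(\mu)-f(\mu)|\le Kf(\mu)/(Td(\mu)).\tag{A.2}$$

Similarly,

$$\begin{aligned}|EZ_{T,0}(\mu)\overline{Z_{T,0}(\mu')}|&\le\int\{\Phi_T(\mu-\alpha)\Phi_T(\mu'-\alpha)\}^{1/2}f(\alpha)\,d\alpha\\&\le K\{f(\mu)f(\mu')\}^{1/2}(1+T|\mu-\mu'|)^{-2}.\end{aligned}$$

Put

$$\mathsf b=\int V(x)\frac{f(\lambda+wx)}{f(\lambda)}dx-1,\qquad \mathsf v=\frac1{Tw}\int V(x)^2\frac{f(\lambda+wx)^2}{f(\lambda)^2}dx .$$

By Lemma A.2 and Young's inequality the relative variance is at most $K\mathsf v$. The squared contribution of (A.2) to the relative bias is also at most $K\mathsf v$, by the Cauchy–Schwarz inequality and $\int(Td)^{-2}\le K/T$. Thus $r_w\le K(\mathsf b^2+\mathsf v)$.

Part (a) now follows from Lemma A.1(b).

In (b) we have $f(\alpha)/f(\lambda)\le K(w/d_2(\alpha))^{2s_2}$ on the window. Hence $\mathsf b^2+\mathsf v\le K(Tw)^{4s_2-2}$, on a set of measure at most $Kw$.

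In (c) we have $f(\alpha)/f(\lambda)\le K(w/d(\lambda))^{2s_1}$ on the window. Hence $\mathsf b^2\le K(w/d)^{4s_1}$ and $\mathsf v\le K(Tw)^{-1}(w/d)^{4s_1}$. Under the additional assumptions, Lemma A.1(c) improves the first bound by the factor $w^2\le(Tw)^{-1}$. Integration gives both assertions.

In (d) we have $d_2(\alpha)\ge w/4$ on the support of the window, so $f(\alpha)\le Kf(\lambda)$ there. ∎

### A.4 The Upper Bounds

*Theorem 3.1.* Put

$$\Lambda=T^{1/e_M},\qquad\varepsilon=\Lambda/T,\qquad\beta_j=\Lambda^{e_j}/T,\qquad w_j=\beta_j/\Lambda\qquad(1\le j\le M).$$

Then $\Lambda\ge T^{1/5}$. Since $4e_{j+1}=5+3e_j$,

$$w_1=\Lambda^\rho/T\le\varepsilon,\qquad w_{j+1}^4=\varepsilon\beta_j^3,\qquad\beta_M=1 .\tag{A.3}$$

Moreover, for $1\le j<M$,

$$w_{j+1}/\beta_j\le\Lambda^{-\rho/4},\qquad w_2/w_1\ge\Lambda^{3/4},\qquad\beta_{j+1}/\beta_j\ge e^{K_0/5}.\tag{A.4}$$

Take the bandwidths $\tilde w_1=w_1$ and $\tilde w_j=2^{-4(M-j)}w_j$ for $j\ge2$. Put $\tilde\beta_0=w_1/c_0$, $\tilde\beta_M=\pi$, and $\tilde\beta_j=2^{-5(M-j)}\beta_j$ otherwise. Select $\tilde w_j$ where $\tilde\beta_{j-1}<d\le\tilde\beta_j$.

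As $2^M$ is bounded by a power of $\log T$, (A.4) shows that Lemma A.4(a) applies on all these sets. The set with index $j\ge2$ contributes at most

$$K\{\tilde\beta_j/(T\tilde w_j)+\tilde w_j^4\tilde\beta_{j-1}^{-3}\}\le K2^{-(M-j)}\varepsilon .$$

The first set contributes at most $K(\varepsilon+w_1)\le K\varepsilon$.

Where $d_1\le\tilde\beta_0$ we select $w_1$, which costs $K\varepsilon$ by Lemma A.4(c). Where $d_2\le\tilde\beta_0$ we select $w_1$ if $M=1$ and $\tilde w_2$ if $M\ge2$. This costs $K\varepsilon$ by Lemma A.4(b) or (d), respectively. The total is at most $K\varepsilon$. ∎

*Theorem 4.1.* Apply Lemma A.4(a)–(c) with $w=T^{-1+1/(4\max(s_1,s_2))}$ and a kernel of order $2s_1+1$. ∎

*Theorem 4.2.* Write $\ell=\ell_M$. The term $n=M-1$ shows that $z^*=(7\ell-1)/3>0$. Define

$$z_1=(1+\rho')\ell-1,\qquad z_{j+1}=\min\{z_j+\ell,\ (z_j+z^*)/2\}.$$

Both maps are increasing, so $z_M$ is the minimum over all their compositions. Translating before averaging gives a smaller value than the reverse order. Therefore

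$$z_M=\min_{0\le n<M}\frac{\{7(2^n-1)+3(M-n+\rho')\}\ell-(2^n+2)}{3\cdot2^n}=0 .$$

Both maps send $[0,\infty)$ into $(0,\infty)$ and move negative numbers to the right. Hence $z_1<\dots<z_M$. With $\Lambda=T^\ell$, $\varepsilon=\Lambda/T$, $\beta_j=T^{z_j}$ and $w_j=\beta_j/\Lambda$ we obtain

$$w_1=\Lambda^{\rho'}/T,\qquad w_{j+1}=\min\{\beta_j,(\varepsilon\beta_j^3)^{1/6}\},\qquad\beta_M=1.\tag{A.5}$$

We may assume $\zeta<z_2-z_1$. Take a hollow kernel of order $q>\max(2s_1,1/\zeta)$. Use the selection rule from the proof of Theorem 3.1, now with $\tilde w_j=T^{-\zeta}w_j$ for $j\ge2$ and $\tilde\beta_j=\beta_j$ for $1\le j<M$. The set with index $j\ge2$ contributes at most

$$K(T^\zeta\varepsilon+w_j^6\beta_{j-1}^{-3}+T^{-2q\zeta})\le KT^\zeta\varepsilon .$$

The other sets contribute $K\varepsilon$ as before. At troughs we use the second part of Lemma A.4(c), since $w_1\le T^{-2/3}$ when $s_1\ge1$. ∎

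### A.5 Test Processes and a Counting Lemma

Let $G_{x,y}(\alpha)=(\cos\alpha-x)^2+y^2$.

**(A.5) Lemma.** *Let $|x|\le1/4$ and $2/T\le y\le1/10$, and let $n$ be an integer with $-s_2\le n\le s_1$. The Gaussian process with spectral density $G_{x,y}^n$ belongs to $\mathscr X_T$.*

*Proof.* Write $x+iy=\cos(\theta-i\tau)$ with $0<\theta<\pi$ and $\tau>0$. Then $|\cos\theta|\le1/4$, $\tau\asymp y$ and $\tau\ge1/T$. Also

$$G_{x,y}(\alpha)=g(\alpha-\theta)g(\alpha+\theta),\qquad g(\alpha)=\cosh\tau-\cos\alpha .$$

The points $\pm\theta$ are more than $2\pi/3$ apart. The function $g=2\sinh^2(\tau/2)+2\sin^2(\alpha/2)$ satisfies Definition 2.1(iii) with $T_{ij}=1/\tau$, even with 5 in place of $C_0$. Take $f_Y=1$. ∎

Let $J=\{\lambda\in[0,\pi]:|\cos\lambda|\le1/8\}$. For $\lambda\in J$ write

$$u=\cos\alpha-\cos\lambda,\qquad F(\alpha)=f(\alpha)/f(\lambda).$$

The set $\{\alpha:|u|\le w\}$ has measure at most $Kw$ for every $w>0$. Unmarked integrals below are taken over $\alpha\in\Pi$.

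An *ensemble of scale $b$* consists of probability distributions $\nu$ and $\nu_\lambda$, $\lambda\in J$, on the Gaussian members of $\mathscr X_T$, such that $\nu\ge cb\,\nu_\lambda$.

The *plain ensemble* of scale $b\in[4/T,1/10]$ and exponent $n$ has $f=G_{x,y}^n$. Under $\nu$ the pair $(x,y)$ is uniform on $[-1/4,1/4]\times[b/2,b]$. Under $\nu_\lambda$,

$$x=\cos\lambda-\frac{bt}{2r},\qquad y=\frac{b\sqrt{4r-t^2}}{2r},\qquad(t,r)\text{ uniform on }[1/2,1]\times[1,2].$$

Up to translation and scaling by $b$, this is a fixed diffeomorphism. Its image lies in the support of $\nu$, and the density of $(x,y)$ is at most $K/b^2$. Thus $\nu\ge cb\,\nu_\lambda$. Under $\nu_\lambda$,

$$F=p_{t,r}^{\,n},\qquad p_{t,r}=1+tv+rv^2\asymp1+v^2,\qquad v=u/b .\tag{A.6}$$

Suppose that ensembles $j=0,\dots,M$ with scales $b_j$ and tolerances $\eta_j>0$ are given. For $\lambda\in J$ and a quadratic form $Q$, let $\gamma_j(Q)$ be the probability that $|Q/f(\lambda)-1|\le\eta_j$. Here $f$ is drawn from $\nu_\lambda$ of ensemble $j$, and then the sample is drawn from $f$.

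**(A.6) Lemma.** *Suppose that*

$$\min\{\gamma_j(Q),\gamma_l(Q)\}\le9^{-|j-l|}\qquad(j\ne l)\tag{A.7}$$

*for every $\lambda\in J$ and every $Q$. Then $R_{T,M}\ge c\{\sum_j(b_j\eta_j^2)^{-1}\}^{-1}$. If (A.7) holds for all nonnegative $Q$, the same bound holds for $R^+_{T,M}$.*

*Proof.* Fix a bank and $\lambda\in J$. Assign each $Q_i(\lambda)$ to an index $j$ that maximizes $\gamma_j$. Let $n_j$ forms be assigned to $j$, and put $A=\sum_j(n_j-1)_+$. Exactly $A+1$ indices have $n_j=0$. For each of them, (A.7) and $\sum_{l\ne j}9^{-|j-l|}\le1/4$ give

$$\sum_i\gamma_j(Q_i)\le\frac14+\sum_{l\ne j}(n_l-1)_+9^{-|j-l|}.$$

Summed over these $A+1$ indices, the last terms total at most $A/4$. So some $j$ has $\sum_i\gamma_j(Q_i)\le1/2$. In that ensemble all $M$ errors exceed $\eta_j$ with probability at least $1/2$.

Let $\mathcal L_j(\lambda)$ be the expected minimal squared relative error under $\nu$ of ensemble $j$. We have shown that $\sum_j\mathcal L_j(\lambda)/(b_j\eta_j^2)\ge c$ on $J$. Integrate over $J$, and bound each $\int_J\mathcal L_j$ by the maximal risk of the bank. ∎

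To verify (A.7) we use the inequality of Carbery and Wright (2001, Theorem 8). For a nonzero polynomial $U$ of degree at most two in a Gaussian vector, it states that

$$P(|U|\le\eta)\le K\{\eta/(EU^2)^{1/2}\}^{1/2}$$

with an absolute constant $K$.

If $\gamma_j(Q)\ge\gamma>0$, call $f$ *good* in ensemble $j$ when $P_f(|Q/f(\lambda)-1|\le\eta_j)\ge\gamma/2$. The good densities have $\nu_\lambda$-probability at least $\gamma/2$. By the above inequality and Lemma A.3, each of them satisfies

$$\Big|\int WF-1\Big|\le K\gamma^{-2}\eta_j,\qquad\int W^2F^2\le K\gamma^{-4}T\eta_j^2 .\tag{A.8}$$

### A.6 One Estimate: The Lower Bound in Theorem 4.1

Let $R$ be the maximal risk of a quadratic estimate, and let $s^*=\max(s_1,s_2)$. Take $n=s_1$ if $s_1=s^*$, and $n=-s_2$ otherwise. Let $\chi_0$ be smooth and even with values in $[0,1]$, equal to 1 on $J$ and to 0 where $|\cos\alpha|\ge1/5$.

Consider the Gaussian processes with $f=1$, with $f=1+c_1\chi_0$ for a small constant $c_1$, and with $f=G_{x,2/T}^n$ for $x$ uniform on $[-1/4,1/4]$. At some $\lambda\in J$ the three relative mean square errors, the last averaged over $x$, are at most $KR$. The first two give, with Lemma A.3,

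$$\int W\chi_0\ge1-K\sqrt R,\qquad\int W^2\le KTR .$$

Let $|\cos\alpha|\le1/5$. Suppose that $x$ is within $1/T$ of $\cos\lambda$ (for $n>0$) or of $\cos\alpha$ (for $n<0$). Then $F(\alpha)\ge(T^2u^2/10)^{s^*}$. This event has probability $4/T$, so Lemma A.3 gives

$$\int\chi_0W^2(T|u|)^{4s^*}\le KT^2R .$$

Split $\int|W|\chi_0$ at $|u|=w=T^{-1+1/(4s^*)}$ and apply the Cauchy–Schwarz inequality to each part. We obtain

$$1\le K\sqrt R+K(TwR)^{1/2}+K\{TR(Tw)^{1-4s^*}\}^{1/2}\le K(RT^{1/(4s^*)})^{1/2}.\qquad∎$$

### A.7 Nonnegative Banks: The Lower Bound in Theorem 3.1

If $M=1$ and $s_2>s_1$, the bound follows from Theorem 4.1. In all other cases $\rho=1/\max(4s_1,1)$. We use the quantities in (A.3), the weights $a_j=729^{M-j}$, and a large constant $D$ that is chosen before $K_0$.

For $1\le j\le M$ let ensemble $j$ be plain, with exponent $-1$ if $s_2\ge1$ and $+1$ otherwise, and with

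$$b_j=a_j^{15}\beta_j/10,\qquad\eta_j=D^{-1}a_j^{-7}(\varepsilon/\beta_j)^{1/2}.$$

If $s_1=0$, define ensemble 0 in the same way with $\beta_0=\varepsilon=w_1$. Then $w_{j+1}^4=\varepsilon\beta_j^3$ holds also for $j=0$. If $s_1\ge1$, let ensemble 0 be the *deep trough*: the plain ensemble with exponent $s_1$ and $b_0=4/T$. In that case put $\eta_0=D^{-1}(a_0\Lambda)^{1/2}$.

For large $K_0$, (A.4) shows that the $b_j$ increase within $[4/T,1/10]$ and that the $\eta_j$ decrease. Also $\sum(b_j\eta_j^2)^{-1}\le KD^2/\varepsilon$. It remains to prove (A.7).

Let $W\ge0$, $j<l$ and $\gamma=\min(\gamma_j,\gamma_l)>0$. Put $w=a_j^{12}w_{j+1}$, so that $1/T\le w\le b_l$. A good density in ensemble $l$ has $F_l\asymp1$ on $|u|\le w$. By (A.8) and $\eta_l\le\eta_{j+1}$,

$$\int_{|u|\le w}W\le K\gamma^{-2}\eta_l(Tw)^{1/2}\le\frac{K}{\gamma^2Da_j}.\tag{A.9}$$

We show that ensemble $j$ leaves little mass outside this set.

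*Ensemble $j$ is not the deep trough.* Then $w\le b_j$. We use positivity in the manner of Korovkin (1960). By Fubini's theorem there are two good densities in ensemble $j$ with the same $t$ and with $r'-r\ge\gamma/4$. By (A.6), $F-F'$ has constant sign and

$$|F-F'|\asymp(r'-r)\,F\,\frac{v^2}{1+v^2}.$$

Subtracting the two instances of (A.8) gives $\int WFv^2/(1+v^2)\le K\gamma^{-3}\eta_j$. Hence, by (A.3),

$$\int_{|u|>w}WF\le K\gamma^{-3}\eta_j(b_j/w)^2\le\frac K{\gamma^3Da_j}.$$

We also have $F\le K$ on $|u|\le w$, and $\eta_j\le1/(Da_j)$. Together with (A.8) and (A.9) this yields

$$1\le K/(\gamma^3Da_j).\tag{A.10}$$

*Ensemble $j=0$ is the deep trough.* Here $\eta_0\ge1$, so a good density satisfies $\int WF_0\le K\gamma^{-2}\eta_0$. On $|u|>w$ we have

$$F_l\le K(|u|/w)^{2s_1}\le K(Tw)^{-2s_1}F_0 .$$

Since $(Tw)^{2s_1}=a_0^{24s_1}\Lambda^{1/2}$, it follows that $\int_{|u|>w}WF_l\le K/(\gamma^2Da_0)$. The second inequality in (A.9) also shows $\eta_l\le K/(Da_0)$. Now (A.8) for $F_l$ and (A.9) give (A.10) again.

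Take $D$ larger than the constant in (A.10). Then $\gamma\le a_j^{-1/3}=9^{-(M-j)}\le9^{-(l-j)}$. Lemma A.6 gives $R^+_{T,M}\ge c\varepsilon$. ∎

### A.8 Arbitrary Banks: The Lower Bound in Theorem 4.2

Constants may now depend on $M$. We use the quantities in (A.5). For $1\le j\le M$ take the plain ensemble with exponent $-1$ and

$$b_j=\beta_j/10,\qquad\eta_j=D^{-1}(\varepsilon/\beta_j)^{1/2}\le1/D .$$

If $s_1=0$, define ensemble 0 likewise with $\beta_0=\varepsilon=w_1$. Otherwise take the deep trough with $\eta_0=D^{-1}\Lambda^{1/2}$. In all cases $b_j\eta_j^2\ge c\varepsilon/D^2$.

*Ripples.* For those $j$ with $1\le j<M$ and $w_{j+1}=(\varepsilon\beta_j^3)^{1/6}<\beta_j$ we modify the ensemble. Write $b=b_j$, which tends to zero, and put $m_0=\lceil10/w_{j+1}\rceil\ge1/b$. Let $\chi$ be smooth with values in $[0,1]$, supported in $[1/16,1]$ and equal to 1 on $[1/8,1/2]$. Under both $\nu$ and $\nu_\lambda$, multiply $f$ by $1+\varphi$, where

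$$\varphi(\alpha)=a\Delta\,\chi\Big(\frac{\cos\alpha-x}{b}\Big)\cos(m|\alpha|+\omega),\qquad\Delta=c_2b^{-2}m_0^{-3}.$$

The variables $a,\omega,m$ are independent of each other and of $(x,y)$. They are uniform on $[0,1]$, $[0,2\pi]$ and $\{m_0+1,\dots,2m_0\}$, respectively.

These densities remain in the class if $c_2$ is small. Indeed, in the notation of Lemma A.5 we have $x-\cos\theta=O(b^2)$. The support of $\varphi$ in $[0,\pi]$ therefore lies in $cb\le|\alpha-\theta|\le Kb$. On this set divide $g(\alpha-\theta)$ by $1+\varphi$, and treat the factor at $-\theta$ symmetrically. There, for $0\le i\le3$,

$$|g^{(i)}|\le Kb^{2-i},\qquad|\varphi^{(i)}|\le Kc_2b^{-2}m_0^{i-3}.$$

By Leibniz's rule $g^{(i)}$ changes by at most $Kc_2b^{3-i}$, which preserves Definition 2.1(iii).

Fix such a $c_2$. Then $\Delta\asymp D\eta_j$. Under $\nu_\lambda$ the cutoff equals 1 at $\alpha=\lambda$, and we still have $F\asymp(1+v^2)^{-1}$.

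By Lemma A.6 it suffices to exclude $\gamma_j,\gamma_l\ge\gamma:=9^{-M}$ for $j<l$. Assume this holds. By (A.8), a good density in ensemble $l$ satisfies

$$\int W^2F_l^2\le K/(D^2w_l).\tag{A.11}$$

*The deep trough.* If $j=0$ and $s_1\ge1$, then (A.8) gives $\int W^2(T|u|)^{4s_1}\le KT\Lambda/D^2$. Since $(Tw_1)^{4s_1-1}=\Lambda$, the Cauchy–Schwarz inequality yields $\int_{|u|>w_1}|W|\le K/D$. From (A.11) we get $\int_{|u|\le w_1}|W|F_l\le K/D$. As $F_l\le K$, this contradicts $\int WF_l\ge1-K/D$ for large $D$.

In the remaining cases put $v=u/b_j$. Since $b_j\le b_l$, (A.11) implies

$$S:=\int W^2(1+v^2)^{-2}\le K/(D^2w_{j+1}).$$

We obtain a contradiction for large $D$ by proving $S\ge c/w_{j+1}$.

*Ensemble $j$ is plain.* Let $L\ge2$. There are $L$ good densities with a common $t$ and with parameters $r_1,\dots,r_L$ at mutual distances at least $\gamma/(4L)$. Write $p_i=p_{t,r_i}$. Partial fractions in the variable $v^2/(1+tv)$ give

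$$\phi:=\frac{(1+tv)^{L-1}}{p_1\cdots p_L}=\sum_i\frac{\kappa_i}{p_i},\qquad \kappa_i=\prod_{i'\ne i}\frac{r_i}{r_i-r_{i'}},\qquad\sum_i\kappa_i=1 .$$

By (A.8), $\int W\phi\ge1-K_L\eta_j$. Furthermore,

$$p_i^2-(1+tv)^2=r_iv^2(2+2tv+r_iv^2)\ge cv^2(1+tv)^2 .$$

Hence $\phi^2(1+v^2)^2\le K(1+cv^2)^{1-L}$, and the integral of this function over $\alpha$ is at most $Kb_j/\sqrt L$. The Cauchy–Schwarz inequality gives

$$S\ge c\sqrt L/\beta_j\qquad\text{if }K_L\eta_j\le1/2,\tag{A.12}$$

with $c$ independent of $L$. Here $w_{j+1}=\beta_j$, so $L=2$ suffices.

*Ensemble $j$ has ripples.* Fix $(t,r)$ such that the good triples $(a,\omega,m)$ have probability at least $\gamma/2$. Discard those with $|\cos(m\lambda+\omega)|<\gamma/4$, which have probability at most $\gamma/4$. For at least $\gamma m_0/8$ values of $m$, some remaining $\omega$ has a set of good amplitudes of measure at least $\gamma/8$.

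For a good amplitude, (A.8) gives

$$\Big|\int Wp_{t,r}^{-1}(1+\varphi)-1-\varphi(\lambda)\Big|\le K\eta_j .$$

Subtract two such relations whose amplitudes are at least $\gamma/16$ apart. Writing $\chi$ for the cutoff as a function of $\alpha$, we obtain

$$\Big|\int Wp_{t,r}^{-1}\chi\cos(m|\alpha|+\omega)-\cos(m\lambda+\omega)\Big|\le K\eta_j/\Delta\le K/D .$$

The integrand is even. For large $D$ it follows that $|\int_0^\pi Wp_{t,r}^{-1}\chi e^{im\alpha}d\alpha|\ge\gamma/16$ for all these $m$. Bessel's inequality yields $S\ge cm_0\ge c/w_{j+1}$. ∎

### A.9 Proof of Theorem 4.3

The $n$-th fraction in the definition of $\ell_M$ is less than $1/5$ exactly when $3(M+\rho')>17+3n-2^{n+1}$. The right side has its maximum 16 at $n=1$. For $M\ge2$, therefore, $1/5-\ell_M$ has the sign of $M+\rho'-16/3$. Theorem 4.2 and monotonicity in $M$ settle every case except $s_1=1$, $M=5$, where $\ell_5=1/5$.

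In that case fix $H>1$. Put $\Lambda=H^{3/20}T^{1/5}$, $\varepsilon=\Lambda/T$ and $\beta_j=\Lambda w_j$, and replace (A.5) by

$$w_1=\Lambda^{1/3}/T,\quad w_2=\beta_1/H,\quad w_3=\beta_2,\quad w_4=\beta_3,\quad w_5=(\varepsilon\beta_4^3)^{1/6}.$$

Then $\beta_5=\Lambda^{10/3}T^{-2/3}H^{-1/2}=1$. For large $T$ the $\beta_j$ increase and $w_5<\beta_4$.

Repeat Sect. A.8 with ripples in ensemble 4 only. The only step that changes is the bound $S\ge c/w_2$ for $j=1$. Since $\eta_1=D^{-1}\Lambda^{-1/6}\to0$, this bound follows for large $T$ from (A.12) with a fixed $L\ge H^2$. The constant $D$ does not depend on $H$. Hence $\liminf T^{4/5}R_{T,5}\ge cH^{3/20}$ for every $H$, and so $T^{4/5}R_{T,5}\to\infty$. ∎

### A.10 Global Bandwidths: Proof of Theorem 3.3

Where $d>w/c_0$, the relative bias is at most $Kw/d$ in modulus, by (A.2) and Lemma A.1(b). Its integrated square is at most $Kw\le K(Tw)^{4s_2-1}/T$. Lemma A.4(b) covers the remaining frequencies. This proves the upper bound.

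For the lower bound take $f=G_{0,2/T}^{-s_2}$ and $\theta=\pi/2$. By (2.1), at least half of the mass of $\Phi_T$ lies within $K/T$ of zero. Thus $EI_T(\mu)\ge cT^{2s_2}$ for $|\mu-\theta|\le1/T$. Since $V$ is a bounded probability density,

$$\int_{|\lambda-\theta|\le2w}\frac{E\hat f_w(\lambda)}{f(\lambda)}d\lambda\ge cT^{2s_2}\int_{|\mu-\theta|\le1/T}\int V(x)|\mu-wx-\theta|^{2s_2}dx\,d\mu\ge cw(Tw)^{2s_2-1}.$$

As $Tw\to\infty$, subtracting the length $4w$ of the interval does not change this order. The Cauchy–Schwarz inequality completes the proof. ∎

### A.11 Segment Estimates: Proof of Theorem 5.1

Fix $\lambda$, and suppose that $N\le T$ and $Nd\ge\frac12(Td)^{1/6}$. By (2.1) and $k\ge6s+1$,

$$\Gamma:=\int_{|z|>c_0d}\Phi_N(z)(1+T|z|)^{2s}dz\le K(Nd)^{-2k-1}(Td)^{2s}\le K(Td)^{-1/2}.$$

Since $\Phi_N$ is even, Lemma A.1(a), (b) bound the relative bias by $K\{(Nd)^{-2}+\Gamma\}$.

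The covariance matrix of the $Z_{N,l}(\lambda)$ has the entries $\int e^{i(l-l')N\alpha}\Phi_N(\alpha-\lambda)f(\alpha)d\alpha$. Split it as $C'+C''$, where $C'$ comes from $|\alpha-\lambda|\le c_0d$. With $f\equiv1$ the full integrals form the identity matrix, because $\Phi_N$ has degree less than $N$. Hence $0\le C'\le Kf(\lambda)\,\mathrm{Id}$ and $\|C'\|^2\le Knf(\lambda)^2$. Each entry of $C''$ has modulus at most $K\Gamma f(\lambda)$. Lemma A.2 now gives

$$E\Big(\frac{\bar f_N(\lambda)}{f(\lambda)}-1\Big)^2\le K\Big\{\frac NT+\frac1{(Nd)^4}+\frac1{Td}\Big\}.\tag{A.13}$$

The last term has integral $O(T^{-1}\log T)$. We now choose the lengths, each rounded down to a power of two.

*The range $d\le T^{-2/5}$.* Put $x_i=T^{-(4/5)^i}$, so that $x_5>T^{-2/5}$. Where $x_i\le d<x_{i+1}$, $0\le i\le4$, take $N=T^{1/5}/x_{i+1}\le T$. Since $x_{i+1}\le d^{4/5}$, we have $Nd\ge\frac12(Td)^{1/5}$. Thus (A.13) applies, and each of these five sets contributes at most

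$$K\Big\{Nx_{i+1}/T+\int_\Pi(Td)^{-4/5}d\lambda\Big\}\le KT^{-4/5}.$$

*The range $d>T^{-2/5}$.* Put $y_i=2^{-5i}\exp\{1-(4/3)^i\}$ for $i\ge0$. Where $y_{i+1}<d\le y_i$, take

$$N=T^{1/5}2^{i/4}y_{i+1}^{-3/4}\asymp T^{1/5}2^{-i}/y_i .$$

Frequencies with $d>1$ are included in the set $i=0$. We have $N\le KT^{3/5}$ and $Nd\ge\frac12T^{1/5}d^{1/4}\ge\frac12(Td)^{1/6}$. The first two terms of (A.13) contribute at most

$$K\{Ny_i/T+N^{-4}y_{i+1}^{-3}\}\le K2^{-i}T^{-4/5},$$

which is summable in $i$. Only indices with $y_i>T^{-2/5}$ occur, and there are at most $\log_{4/3}\log T+K$ of them. ∎
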